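# Accelerating Bregman forward–backward algorithms for Poisson image restoration: the role of the coarea formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many proximal steps are needed to minimize the sum of a Poisson discrepancy and a nonnegative convex regularizer $J$. The imaging matrix is nonnegative with unit column sums, $n$ is the number of pixels, $G$ is the total number of counts, and $J$ is $(L-1)$-Lipschitz in the $\ell_1$ norm. Suppose that $J$ satisfies the discrete coarea formula, as anisotropic and graph total variations do. Then a forward–backward algorithm with exact entropic proximal steps reaches the error $\varepsilon G$ in $O(\sqrt{L/\varepsilon}\,\log^{3/2}(2n/\varepsilon))$ iterations, whatever the blur, the background and the dynamic range. For general convex $J$ this acceleration is impossible. Every deterministic method that accesses $J$ through $k$ proximal steps, with arbitrary separable kernels or diagonal metrics, has error at least $G/(700(k+1))$ on some problem with $L=2$ and $n=O(k^4)$. The penalized EM algorithm matches this bound up to a logarithm. The usual isotropic discretization of the total variation does not satisfy the coarea formula, and its case remains open.

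## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n_{\ge0}} f(x)\equiv f_0(x)+J(x),\qquad f_0(x)=\sum_{i=1}^m \mathrm{kl}\big(g_i,(Hx+b)_i\big),\tag{1}$$

where $\mathrm{kl}(a,c)=a\log(a/c)-a+c$. Here $g$ is a vector of photon counts with total $G=\sum_i g_i$, $H$ is a nonnegative imaging matrix, $b$ is a background and $J$ is a convex regularizer. Rebegoldi, Bonettini and Prato [1] treat (1) with a forward–backward algorithm built on the shifted entropy $\sum_j(x_j+\gamma)\log(x_j+\gamma)$. They prove stationarity of the limit points, and their experiments show a large gain of entropic and diagonally scaled steps over Euclidean ones. This raises the question of how much can be gained by choosing the metric.

The available rates are of two kinds. Inertial methods [2, 3] achieve $O(1/k^2)$, but their constants involve the Lipschitz constant of $\nabla f_0$ and a squared norm of the solution. They deteriorate on images with bright sources and a faint background.

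The guarantees known to us that are free of these quantities have order $1/k$. The Richardson–Lucy (EM) algorithm has error at most $G\log n/k$ when $J=0$ and $b=0$ [4]. For related $O(1/k)$ results and regularized schemes, see [5, 6, 7].

Accelerated Bregman methods [8, 9] reach $O(1/k^2)$ provided that certain scaling factors of the distance stay bounded. Relative smoothness alone does not allow acceleration [10], even for the entropy [11]. On the other hand, nonnegativity of the matrix does allow width-independent acceleration for packing and covering linear programs [12, 13], where no regularizer couples the variables.

We show that, for problem (1), the answer depends on the regularizer.

* If $J$ satisfies the coarea formula, then exact entropic proximal steps give the rate $LG/k^2$ up to logarithms, where $L-1$ is the $\ell_1$ Lipschitz constant of $J$ (Theorem 1 and Corollary 1).
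* For general convex $1$-Lipschitz $J$, in dimension $O(k^4)$, no deterministic method based on separable proximal steps improves on the order $G/k$ (Theorem 2). The method may know $f_0$ completely, and may change its kernel, its diagonal metric and its steplength at every step.

In the Euclidean theory [2], adding a convex term with a known proximal operator leaves the rate unchanged. Our results show that this principle fails for the Poisson problem once the rate is required to be uniform in the data. Theorem 2 differs from the lower bounds in [10, 11] because the difficulty is hidden in the regularizer, and the smooth term is explicit.

Section 2 presents the algorithm and its analysis, and Section 3 reduces its proximal step to a Euclidean one. Section 4 proves the lower bound. Section 5 applies the results to image restoration.

## 2. Algorithm and convergence result

Inequalities, quotients and elementary functions of vectors are meant componentwise, and $a_+=\max\{a,0\}$. We write $\mathbf 1_S$ for the indicator vector of a set $S$ of pixels, $\xi(S)=\xi^T\mathbf 1_S$, and $\iota_C$ for the convex indicator function of a set $C$. The Bregman distance of the entropy is $D(x,z)=\sum_j\mathrm{kl}(x_j,z_j)$. The function $\mathrm{kl}$ is jointly convex and positively homogeneous, hence subadditive, and Taylor's formula gives

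$$\mathrm{kl}(a,c)\ge\frac{(a-c)^2}{2\max\{a,c\}}.\tag{2}$$

**Assumption 1.**

(i) $H\ge0$ has no zero row, $H^T\mathbf 1=\mathbf 1$, $b\ge0$, $g\ge0$ and $G>0$.

(ii) $J:\mathbb R^n\to[0,\infty)$ is convex and $(L-1)$-Lipschitz with respect to $\|\cdot\|_1$.

(iii) (Coarea formula) $J(x)=\int_{-\infty}^{\infty}J(\mathbf 1_{\{j:\,x_j>t\}})\,dt$ for all $x$.

**Remark 1.** Convex functions satisfying (iii) are the discrete total variations of Chambolle and Darbon [14]. The main example is $J(x)=\sum_{j<l}\rho_{jl}|x_j-x_l|$ with symmetric weights $\rho_{jl}\ge0$, for which $L=1+\max_j\sum_l\rho_{jl}$.

We recall some standard consequences of (ii) and (iii), see [14, 15]. The integral formula shows that $J$ is positively homogeneous, vanishes on constant vectors and is invariant under the addition of constants. Set $F(S)=J(\mathbf 1_S)$. Subadditivity of $J$ gives

$$F(S\cup S')+F(S\cap S')=J(\mathbf 1_S+\mathbf 1_{S'})\le F(S)+F(S').\tag{3}$$

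Every $\xi\in\partial J(0)$ satisfies $\xi(S)\le F(S)$ and $\xi^T\mathbf 1=0$, so that $\xi^Tx=\int\xi(\{x>t\})\,dt$. Since $\partial J(x)=\{\xi\in\partial J(0):\xi^Tx=J(x)\}$, it follows that

$$\partial J(x)=\{\xi\in\partial J(0):\ \xi(S)=F(S)\text{ for every upper level set }S\text{ of }x\}.\tag{4}$$

Fix $0<\gamma\le G/n$, and put $\Omega=[\gamma,\infty)^n$ and $f_1=J+\iota_\Omega$. In this section we minimize $f$ on $\Omega$. Up to a translation, using the entropy on $\Omega$ is the same as using the shifted entropy of [1] on the nonnegative orthant. We return to (1) in Section 5.

We have

$$\nabla f_0(x)=\mathbf 1-r(x),\qquad r(x)=H^T\frac{g}{Hx+b}\ge0,\qquad x^Tr(x)\le G,\tag{5}$$

and $r$ is nonincreasing in $x$. For $x,z\in\Omega$ and $\alpha>0$, define

$$\Pi_\alpha(z,x)=\arg\min_y\ \nabla f_0(x)^Ty+f_1(y)+\frac1\alpha D(y,z).$$

The point $y=\Pi_\alpha(z,x)$ is characterized by

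$$\log y-\log z=\alpha\,(r(x)-\mathbf 1-\xi)\quad\text{for some }\xi\in\partial f_1(y).\tag{6}$$

Together with the three points identity, this gives, for all $w\in\Omega$,

$$\alpha\big[\nabla f_0(x)^T(y-w)+f_1(y)-f_1(w)\big]\le D(w,z)-D(w,y)-D(y,z).\tag{7}$$

---

**Algorithm 1** Accelerated entropic forward–backward algorithm

Set $\Lambda=2\log(G/\gamma)+10$, $\ \nu=1/(6000L\Lambda)$, $\ \tau_k=200\Lambda+k/2$ and $z^{(0)}=\gamma\mathbf 1$.

STEP 0. Start from $x=(G/n)\mathbf 1$. While $S=\{j:r_j(x)>2\}$ is nonempty, double $x_j$ for all $j\in S$. Call the result $x^{(0)}$.

FOR $k=0,1,2,\dots$

STEP 1. Set $\alpha_k=\nu\tau_{k+1}$ and $\lambda_k=1/\tau_{k+1}$.

STEP 2. Compute $y^{(k)}=\Pi_{\alpha_k}(z^{(k)},x^{(k)})$.

STEP 3. Set $x^{(k+1)}=x^{(k)}+\lambda_k(y^{(k)}-x^{(k)})$.

STEP 4. Compute $z^{(k+1)}=\Pi_{\alpha_k}(z^{(k)},x^{(k+1)})$.

END

---

Each iteration needs one new gradient and two proximal steps. The pattern of STEPS 2–4 is that of accelerated extragradient and optimistic methods [16, 17]. Their analysis uses smoothness with respect to a norm in which the kernel is strongly convex, and we replace that hypothesis by the structure of (1).

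**Theorem 1.** *Under Assumption 1, STEP 0 ends after at most $\log_2n$ rounds, and for every $k\ge0$*

$$f(x^{(k)})-\min_\Omega f\le\frac{10^5\,L\,G\,\Lambda^3}{(k+400\Lambda)^2}.\tag{8}$$

The proof has two main parts. First, we show that no entry of $z^{(k)}$ grows by more than a factor $e^{0.1}$ in one step, although $\alpha_k\to\infty$. This uses the coarea formula and the bounded range of $\log z^{(k)}$ provided by the shift $\gamma$. Second, we show that the errors caused by sudden decreases, which may occur, can be charged to an additional term in the Lyapunov function.

We begin with a comparison principle, proved by the level set technique of [14].

**Lemma 1.** *Let $z,z'\in\Omega$, $\xi\in\partial f_1(z)$ and $\xi'\in\partial f_1(z')$. Then $\xi\le(L-1)\mathbf 1$. Moreover, for every $l$ with $z'_l>\gamma$ there is an index $j$ such that*

$$z'_j\ge z'_l,\qquad z_j\le z_l,\qquad \xi'_j\ge\xi_j.$$

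*Proof.* The normal vectors to $\Omega$ are nonpositive and vanish in the coordinates that exceed $\gamma$. Hence there are $\zeta\in\partial J(z)$ with $\xi\le\zeta\le(L-1)\mathbf 1$, and $\zeta'\in\partial J(z')$ with $\xi'=\zeta'$ on $S'=\{j:z'_j\ge z'_l\}$. Let $S=\{j:z_j>z_l\}$. By (3) and (4),

$$\zeta'(S'\setminus S)\ge F(S')-F(S'\cap S)\ge F(S'\cup S)-F(S)\ge\zeta(S'\setminus S).$$

The set $S'\setminus S$ contains $l$, so it contains an index $j$ with $\zeta'_j\ge\zeta_j$. $\square$

Let $x^*$ minimize the coercive function $f$ on $\Omega$, and set $\Delta_k=f(x^{(k)})-f(x^*)\ge0$.

**Lemma 2.** *STEP 0 ends after at most $\log_2 n$ rounds, $\|x^*\|_1\le2G$, and*

$$\nu\tau_0^2\Delta_0+D(x^*,z^{(0)})\le3.5\,G\Lambda^2.$$

*Proof.* Since $r$ is nonincreasing, the sets $S$ in STEP 0 are nested. An entry doubled in round $t$ therefore has the value $2^{t-1}G/n$ before that round. By (5), this value is less than $G/2$, so $2^t<n$. Again by (5), each round adds at most $G/2$ to $\|x\|_1$. Thus $\|x^{(0)}\|_1\le G(1+\log n)$.

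The optimality condition at $x^*$, tested with $\gamma\mathbf 1$, gives $(\mathbf 1-r(x^*))^T(x^*-\gamma\mathbf 1)\le0$. Hence $\|x^*\|_1\le n\gamma+G\le2G$, and $D(x^*,z^{(0)})\le2G\log(2G/\gamma)\le G\Lambda$.

Convexity of $f_0$ and $0\le r(x^{(0)})\le2\cdot\mathbf 1$ give

$$\Delta_0\le\|x^{(0)}\|_1+\|x^*\|_1+J(x^{(0)})\le LG(3+\log n)\le LG\Lambda/2.$$

The claim follows from $\nu\tau_0^2=20\Lambda/(3L)$ and $\Lambda\ge10$. $\square$

The next inequality will be applied to each row of $H$. Put $W(u,s)=1.4\,(u/s-1)_+^2$.

**Lemma 3.** *Let $s,t,u,u'>0$ satisfy $u\ge0.9\,t$ and $u'\le1.001\,t$. Let $0<\lambda\le10^{-3}$ and $s'=s+\lambda(t-s)$. Then*

$$\frac{(t-s)(t-u')}{ss'}-\frac{(1-\lambda)(t-s)^2}{2\max\{s,s'\}^2}-\frac{900}{s}\big[\mathrm{kl}(u',t)+\mathrm{kl}(t,u)\big]\le W(u,s)-W(u',s').\tag{9}$$

*Proof.* By homogeneity we may take $s=1$. Let $d=t-1$, and let $R$ be the left-hand side of (9) minus the right-hand side.

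Suppose first that $d\ge0$. Put

$$\sigma=u'/t,\qquad p=|1-\sigma|,\qquad q=(1-u/t)_+\le0.1,\qquad \theta=1/s'^2\le1.$$

The first term of (9) is at most $(1-\sigma)_+d^2+dp$. By (2) and $t\ge1$, the bracket is at least $(p^2+q^2)/3$. Furthermore, $u'-s'\le\sigma d+p$ and $u-1\ge0.9d-q$, so

$$W(u',s')\le1.4\,\theta(\sigma d+p)^2,\qquad W(u,1)\ge1.4\,(0.81d^2-1.8dq).$$

We also have

$$(1-\sigma)_++\theta\Big(1.4\sigma^2-\frac{1-\lambda}2\Big)\le1.$$

Indeed, this expression is affine in $\theta\in[0,1]$ and convex in $\sigma\in[0,1.001]$, and the inequality holds at the four corners. Collecting the terms,

$$R\le-0.13\,d^2+4d(p+q)-298(p^2+q^2)\le-0.13\,d^2+4d(p+q)-149(p+q)^2\le0.$$

Suppose now that $d<0$, and put $p=(u'-t)_+$. Then $\max\{t,1-\lambda\}\le s'\le1$. The first term is at most $2|d|p$, the bracket is at least $p^2/3$, and $W(u',s')\le2p^2$. Hence $R\le2|d|p-0.4d^2-298p^2\le0$. $\square$

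*Proof of Theorem 1.* Set

$$\delta=\frac1{20\Lambda},\qquad\kappa=4L\nu=\frac1{1500\Lambda},\qquad\omega(z)=\Lambda\mathbf 1+\log(z/\gamma),$$

and define

$$\mathcal E_k=\nu\tau_k^2\Delta_k+D(x^*,z^{(k)})+\nu\sum_ig_i\,W\big((Hz^{(k)}+b)_i,(Hx^{(k)}+b)_i\big).$$

We prove by induction that $\mathcal E_k\le3.5\,G\Lambda^2$ and that some $\xi^{(k)}\in\partial f_1(z^{(k)})$ satisfies

$$\nu\tau_k\big(r(x^{(k)})-\mathbf 1-\xi^{(k)}\big)\le\frac{\delta}{1+\delta}\,\omega(z^{(k)}).\tag{10}$$

For $k=0$, the last term of $\mathcal E_0$ vanishes because $z^{(0)}\le x^{(0)}$, so Lemma 2 gives the first claim. Inequality (10) holds with $\xi^{(0)}=0$, since $r(x^{(0)})\le2\cdot\mathbf 1$ and $\nu\tau_0=1/(30L)\le\delta\Lambda/(1+\delta)$.

Assume both claims at iteration $k$. We drop the index $k$ from $x,y,z,\xi,\alpha,\lambda$, and write $x',z'$ for $x^{(k+1)},z^{(k+1)}$.

*(a) Bounds on $z$ and $r(x)$.* The inequality $\mathrm{kl}(a,c)\ge c/2-a\log2$ gives

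$$z_j\le2(\mathcal E_k+x^*_j)\le8G\Lambda^2\le\gamma e^\Lambda.$$

The last step is equivalent to $\log(8\Lambda^2)\le\Lambda/2+5$, which holds for $\Lambda\ge10$. Thus $\Lambda\le\omega_j(z)\le2\Lambda$ and $\delta\omega_j(z)\le0.1$. From (10) and Lemma 1,

$$r_j(x)\le L+\frac{0.1}{\nu\tau_0}=4L.\tag{11}$$

Since $Hx'+b\ge(1-\lambda)(Hx+b)$, we have $r(x')\le r(x)/(1-\lambda)$. As $\alpha\lambda=\nu$, this yields

$$\alpha\,(r(x')-r(x))\le2\kappa\mathbf 1.\tag{12}$$

Now multiply (10) by $\tau_{k+1}/\tau_k\le1+1/(400\Lambda)$. This increases its right-hand side by at most $0.1/(400\Lambda)\le\kappa$. Adding (12) if necessary, we obtain for both $\tilde x=x$ and $\tilde x=x'$

$$\alpha\,(r(\tilde x)-\mathbf 1-\xi)\le\frac\delta{1+\delta}\,\omega(z)+3\kappa\mathbf 1\le\delta\,\omega(z).\tag{13}$$

The last inequality uses $3\kappa\le\delta^2\Lambda/(1+\delta)$.

*(b) Bounds on the growth.* Let $w=\Pi_\alpha(z,\tilde x)$, and let $\tilde\xi\in\partial f_1(w)$ be the subgradient in (6). We claim that

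$$\omega(w)\le(1+\delta)\,\omega(z).\tag{14}$$

If this fails at an index $l$, then $w_l>\gamma$. Lemma 1 provides $j$ with $w_j\ge w_l$, $z_j\le z_l$ and $\tilde\xi_j\ge\xi_j$. The first two inequalities show that (14) fails at $j$ too. The third one, with (6) and (13), gives $\omega_j(w)-\omega_j(z)\le\delta\omega_j(z)$, a contradiction.

For $w=z'$, inequality (14) reads $\omega(z')-\omega(z)\le\frac\delta{1+\delta}\omega(z')$. By (6), this is (10) at iteration $k+1$. For $w=y$, it gives the first of the two bounds

$$z\ge e^{-0.1}y\ge0.9\,y,\qquad z'\le e^{2\kappa}y\le1.001\,y.\tag{15}$$

For the second bound, let $\xi^y$ and $\xi'$ be the subgradients in (6) at $y$ and $z'$. By (6) and (12),

$$\log z'-\log y\le2\kappa\mathbf 1-\alpha(\xi'-\xi^y).$$

If $z'_l>e^{2\kappa}y_l$ for some $l$, Lemma 1 applied to $y$ and $z'$ gives $j$ with $z'_j>e^{2\kappa}y_j$ and $\xi'_j\ge\xi^y_j$. This contradicts the last display.

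*(c) Decrease of $\mathcal E_k$.* Let $A=\nu\tau_{k+1}^2-\alpha=\nu(1-\lambda)/\lambda^2$. Then $A\le\nu\tau_k^2$ and $(A+\alpha)x'=Ax+\alpha y$. Denote by $D_{f_0}$ the Bregman distance of $f_0$. Convexity of $f_0$ and $f_1$ gives

$$(A+\alpha)\Delta_{k+1}-A\Delta_k\le\alpha\big[\nabla f_0(x')^T(y-x^*)+f_1(y)-f_1(x^*)\big]-A\,D_{f_0}(x,x').$$

Apply (7) to $z'$ with $w=x^*$, and to $y$ with $w=z'$. The three inequalities together yield

$$\begin{aligned}
&\nu\tau_{k+1}^2\Delta_{k+1}+D(x^*,z')-\nu\tau_k^2\Delta_k-D(x^*,z)\\
&\qquad\le\alpha\,(r(x)-r(x'))^T(y-z')-A\,D_{f_0}(x,x')-D(z',y)-D(y,z).
\end{aligned}\tag{16}$$

Let $s,s',t,u,u'$ be the images of $x,x',y,z,z'$ under the map $w\mapsto Hw+b$. Since $s'-s=\lambda(t-s)$,

$$\alpha\,(r(x)-r(x'))^T(y-z')=\nu\sum_ig_i\frac{(t_i-s_i)(t_i-u'_i)}{s_is'_i}.$$

Taylor's formula for $-\log$ gives

$$A\,D_{f_0}(x,x')\ge\nu\sum_ig_i\frac{(1-\lambda)(t_i-s_i)^2}{2\max\{s_i,s'_i\}^2}.$$

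By (11) and the subadditivity of $\mathrm{kl}$,

$$D(z',y)\ge\frac1{4L}\sum_i\frac{g_i}{s_i}\sum_jH_{ij}\,\mathrm{kl}(z'_j,y_j)\ge\frac\nu\kappa\sum_i\frac{g_i}{s_i}\,\mathrm{kl}(u'_i,t_i).$$

The same bound holds for $D(y,z)$ with $\mathrm{kl}(t_i,u_i)$ in place of $\mathrm{kl}(u'_i,t_i)$.

By (15), every row satisfies the hypotheses of Lemma 3. Since $1/\kappa\ge900$, the right-hand side of (16) is at most

$$\nu\sum_ig_i\big[W(u_i,s_i)-W(u'_i,s'_i)\big].$$

Thus $\mathcal E_{k+1}\le\mathcal E_k$, which completes the induction. Finally, $\Delta_k\le3.5\,G\Lambda^2/(\nu\tau_k^2)$ implies (8). $\square$

## 3. Practical computation of the proximal points

Under the coarea formula, the entropic proximal step is a Euclidean one in logarithmic variables. This is a case of the known equivalence between separable problems with the same submodular penalty [14, 15]. We include the short verification.

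**Proposition 1.** *Under Assumption 1, let $q=\log(z/\gamma)-\alpha\nabla f_0(x)$, and let $w$ minimize $\alpha J(\cdot)+\frac12\|\cdot-q\|_2^2$ on $\mathbb R^n$. Then $\Pi_\alpha(z,x)=\gamma\exp(w_+)$.*

*Proof.* We have $\xi=(q-w)/\alpha\in\partial J(w)$. Every upper level set of $y=\gamma\exp(w_+)$ is an upper level set of $w$, so $\xi\in\partial J(y)$ by (4). The vector $(w-w_+)/\alpha$ is nonpositive and vanishes where $y_j>\gamma$, so it is normal to $\Omega$ at $y$. Condition (6) then holds with the subgradient $\xi+(w-w_+)/\alpha$. $\square$

For the graph total variations of Remark 1, the point $w$ can be computed exactly, in polynomial time, by parametric maximum flow [14].

## 4. A lower bound for general convex regularizers

We now drop Assumption 1(iii).

**Definition 1.** A *separable proximal method* is a deterministic procedure that knows $H,b,g,L$ and learns about $J$ only through queries. A query is a function $\psi(x)=\sum_j\psi_j(x_j)$, where each $\psi_j:\mathbb R\to\mathbb R\cup\{\infty\}$ is proper, closed, convex and coercive. An admissible answer consists of a minimizer $x$ of $J+\psi$, the value $J(x)$, and a vector $\xi\in\partial J(x)$ with $-\xi\in\partial\psi(x)$. Each query and the output may depend arbitrarily on the previous answers.

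The queries include proximal steps in any diagonal metric, Bregman steps with any separable super-coercive kernel, and the M-step of the penalized EM algorithm. The query $\psi=\iota_{\{x\}}$ returns a value and a subgradient, so linesearches are included too. In particular, Algorithm 1 is such a method, and so is the entropic algorithm of [1] with exact proximal steps. Nondiagonal proximal steps for $J$, and methods that inspect a formula for $J$, are not covered.

**Theorem 2.** *For every $k\ge1$ there are $n\le10^5(k+1)^4$ and a doubly stochastic matrix $H\in\mathbb R^{n\times n}$ such that the following holds with $b=\mathbf 1$ and $g=3\cdot\mathbf 1$. For every separable proximal method making $k$ queries, there are a function $J$ satisfying Assumption 1(ii) with $L=2$, and admissible answers, for which the output $\hat x\ge0$ satisfies*

$$f(\hat x)-\min_{x\ge0}f(x)\ge\frac{G}{700(k+1)}.$$

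We construct $J$ while the method runs, choosing new directions orthogonal to the past subgradients, as in the Euclidean lower bounds of [18, 19]. Orthogonality alone is not enough here, because a query can impose a different nonlinear cost on each pixel. Lemmas 4 and 5 deal with this.

Set

$$T=k+1,\qquad h=6T,\qquad N=16(h+1),\qquad M=64hT,\qquad n=2TMN\le10^5T^4.$$

Divide the pixels into $T$ *blocks*, each block into two *halves*, and each half into $M$ *cells* of $N$ pixels. The matrix $H$ replaces each entry of a vector by its mean over the cell. Put $\bar u=2\cdot\mathbf 1$, so that $H\bar u+b=g$.

A vector with entries in $[-1,h]$ is called *invisible* if $H$ maps it to zero. It is called a *defect* if its image under $H$ is at least $h/2$ on at least $4T$ cells. Both classes of vectors are compact. The next lemma says that a separable cost cannot penalize all defects more than all invisible vectors.

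**Lemma 4.** *Fix a half and a set $\mathcal P$ of at most $T$ vectors. Let $C$ be the polytope of invisible vectors supported in this half and orthogonal to $\mathcal P$. Let $\chi(a)=\sum_ja_j\zeta_j(a_j)$, where each $\zeta_j$ is continuous and nondecreasing with $\zeta_j(0)=0$. Then there is a defect $d$, supported in the same half and orthogonal to $\mathcal P$, with $\chi(d)\le\max_C\chi$.*

*Proof.* Since $0\in C$, there is a random vertex $e$ of $C$ with mean zero. Within the half, $C$ is a box intersected with at most $M+T\le2M$ hyperplanes. Each vertex therefore has at most $2M$ entries in the half that lie strictly between $-1$ and $h$.

For a pixel $j$ of the half, let $\pi_j=\Pr(-1<e_j<h)$. Call $j$ *good* if $\pi_j\le1/(2(h+1))$. Since $\sum_j\pi_j\le2M$, at most $4(h+1)M=NM/4$ pixels are not good. We can thus select $M/2$ cells, and in the $i$-th of them a set $S_i$ of exactly $N/2$ good pixels.

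From $\mathbb E(e_j+1)=1$ we get

$$\Pr(e_j=h)\le\frac1{h+1}\le\Pr(e_j=h)+\pi_j.$$

For a good pixel this implies $\Pr(e_j=h)\ge1/(2(h+1))$ and $\Pr(e_j=-1)\ge1/2$. Consequently

$$\mathbb E\,[e_j\zeta_j(e_j)]\ge\tfrac14\big(\zeta_j(h)-\zeta_j(-1)\big).\tag{17}$$

Consider next the polytope of all $c\in[-1/4,h]^{M/2}$ such that $\sum_ic_i=0$ and $d(c)=\sum_ic_i\mathbf 1_{S_i}$ is orthogonal to $\mathcal P$. A vertex has at most $T+1$ entries strictly between the bounds. If $n_+$ of its entries equal $h$, then

$$M/8=\sum_i(c_i+1/4)\le(n_++T+1)(h+1/4),$$

which gives $n_+\ge7T-(T+1)\ge4T$. Hence $d(c)$ is a defect for every vertex $c$.

Take a random vertex $c$ with mean zero. Then $\mathbb E(c_i)_+=\mathbb E(-c_i)_+\le1/4$, and for $j\in S_i$

$$\mathbb E\,[c_i\zeta_j(c_i)]\le\tfrac14\big(\zeta_j(h)-\zeta_j(-1)\big).$$

All terms of $\chi$ are nonnegative, so (17) gives $\mathbb E\chi(d(c))\le\mathbb E\chi(e)\le\max_C\chi$. Some vertex $c$ therefore has the required property. $\square$

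In block $s$ we will choose an invisible vector $e_s$ and a defect $d_s$. From now on, subscripts on $e,d,v,w,p$ label vectors. Put

$$w_s=\bar u+2\sum_{l<s}e_l,\qquad v_s=w_s+e_s+d_s.\tag{18}$$

**Lemma 5.** *Let $s\le T$, and suppose that $e_l,d_l$ and vectors $p_l$ are given for $l<s$. Let $\phi(x)=\sum_j\phi_j(x_j)$, with each $\phi_j:\mathbb R\to\mathbb R$ convex and $1$-Lipschitz. Then one can choose $e_s,d_s$ orthogonal to $p_1,\dots,p_{s-1}$, a point $\bar v_s\in\mathrm{conv}\{v_1,\dots,v_s\}$ and $p_s\in\partial\phi(\bar v_s)$ such that*

$$p_s^T(v_l-\bar v_s)\ge0\quad(l\le s),\qquad p_s^T(e_s-d_s)\ge0.\tag{19}$$

*Proof.* Assume first that $\phi$ is differentiable. Let $\mathcal P=\{p_1,\dots,p_{s-1},\nabla\phi(\bar u)\}$, and let $C_1,C_2$ be the polytopes of Lemma 4 for the two halves of block $s$. For $a$ orthogonal to $\mathcal P$ and $t\in[0,1]$, set

$$\beta_a(t)=\frac{d}{dt}\phi(\bar u+ta)=\sum_ja_j\big(\phi_j'(2+ta_j)-\phi_j'(2)\big),\qquad\mu(t)=\max_{a\in C_1\cup C_2}\beta_a(t).$$

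These functions are continuous and nondecreasing in $t$. For $\theta$ in the unit simplex of $\mathbb R^s$, let

$$\Psi(\theta)=\phi\Big(\sum_{l<s}\theta_lv_l+\theta_sw_s\Big).$$

Let $\bar\theta$ minimize $\Psi(\theta)+2\int_0^{\theta_s}\mu$ on the simplex, and put $\bar t=\bar\theta_s$. Choose $e=e_s$ in one of the two polytopes with $\beta_e(\bar t)=\mu(\bar t)$. Lemma 4, applied to the other half, gives a defect $d=d_s$ orthogonal to $\mathcal P$ with $\beta_d(\bar t)\le\mu(\bar t)$.

The vectors $v_1,\dots,v_{s-1},w_s$ coincide with $\bar u$ on block $s$, and $e,d$ have disjoint supports. By separability,

$$\phi\Big(\sum_{l\le s}\theta_lv_l\Big)=\Psi(\theta)+\int_0^{\theta_s}(\beta_e+\beta_d).\tag{20}$$

We claim that (20) has a minimizer $\theta$ on the simplex with $\beta_d(\theta_s)\le\beta_e(\theta_s)$.

If $\beta_d(\bar t)=\mu(\bar t)$, the two convex objectives have the same gradient at $\bar\theta$, and we take $\theta=\bar\theta$. Otherwise, let $\theta$ be any minimizer of (20), and put $t=\theta_s$. Adding the optimality conditions at $\theta$ and $\bar\theta$, and using the monotonicity of $\nabla\Psi$, we find

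$$\big(\beta_e(t)+\beta_d(t)-2\mu(\bar t)\big)(t-\bar t)\le0.$$

If $t<\bar t$, both factors are negative, which is impossible. If $t=\bar t$, the claim holds by construction. If $t>\bar t$, then $\beta_e(t)+\beta_d(t)\le2\beta_e(\bar t)\le2\beta_e(t)$. This proves the claim.

Take $\bar v_s=\sum_l\theta_lv_l$ and $p_s=\nabla\phi(\bar v_s)$. The first part of (19) is the optimality condition at $\theta$. The second follows from $p_s^T(e-d)=\beta_e(\theta_s)-\beta_d(\theta_s)$.

For general $\phi$, apply the above to its Moreau envelopes $\phi_\epsilon$. They are separable and differentiable, with

$$\|\nabla\phi_\epsilon\|_\infty\le1,\qquad\nabla\phi_\epsilon(v)\in\partial\phi\big(v-\epsilon\nabla\phi_\epsilon(v)\big).$$

The resulting quadruples $(e_s,d_s,\theta,p_s)$ lie in a compact set. The conditions in the statement are closed, and so is the graph of $\partial\phi$. Any limit point as $\epsilon\to0$ therefore satisfies them. $\square$

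*Proof of Theorem 2.* Append to the $k$ queries the final query $\iota_{\{\hat x\}}$, so that there are $T$ in all. When the $s$-th query $\psi$ arrives, apply Lemma 5 to

$$\phi(v)=\min_x\ \psi(x)+\|v-x\|_1.$$

Let $x$ attain this minimum for $v=\bar v_s$. We answer with the point $x$, the value $\|\bar v_s-x\|_1$ and the vector $-p_s$. After all $T$ queries, define

$$X=\mathrm{conv}\{v_1,\dots,v_T,w_{T+1}\},\qquad J(x)=\min_{v\in X}\|x-v\|_1.$$

This function is nonnegative, convex and $1$-Lipschitz.

We check that every answer is admissible for this $J$. Let $v$ be one of $v_{s+1},\dots,v_T,w_{T+1}$. By (18), $v-v_s$ is the sum of $e_s-d_s$ and of vectors chosen later, which are orthogonal to $p_s$. Hence (19) gives $p_s^T(v-\bar v_s)\ge0$ for all $v\in X$.

The subdifferential rule for an attained infimal convolution gives

$$p_s\in\partial\psi(x)\cap\partial\|\cdot\|_1(\bar v_s-x).$$

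Therefore, for all $x'\in\mathbb R^n$ and $v\in X$,

$$\|v-x'\|_1\ge p_s^T(v-x')\ge p_s^T(\bar v_s-x')=\|\bar v_s-x\|_1-p_s^T(x'-x).$$

It follows that $J(x)=\|\bar v_s-x\|_1$ and $-p_s\in\partial J(x)$. In particular $x$ minimizes $J+\psi$, and the answer is admissible.

The point $w_{T+1}$ is nonnegative, belongs to $X$ and satisfies $Hw_{T+1}+b=g$. Thus the minimum of $f$ is zero.

The last answer shows that $J(\hat x)=\|\hat x-\bar v_T\|_1\ge\|H\hat x-H\bar v_T\|_1$, where $\bar v_T=\sum_{s\le T}\theta_sv_s$ for some $\theta$ in the simplex. Let

$$\eta(\sigma)=\sigma_+-3\log(1+\sigma_+/3).$$

This function is nonnegative, convex, nondecreasing and $1$-Lipschitz, and $\eta(\sigma)\le\mathrm{kl}(3,3+\sigma)$. On block $s$ we have $H\bar v_T-\bar u=\theta_sHd_s$. The definition of a defect and Jensen's inequality now give

$$\begin{aligned}
f(\hat x)&\ge\sum_i\eta\big((H\hat x)_i-2\big)+\|H\hat x-H\bar v_T\|_1\ \ge\ \sum_i\eta\big((H\bar v_T)_i-2\big)\\
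&\ge4TN\sum_{s=1}^T\eta(\theta_sh/2)\ \ge\ 4T^2N\,\eta(3)=12(1-\log2)\,T^2N.
\end{aligned}$$

Since $G=3n=2304\,T^3N$, the last quantity exceeds $G/(700T)$. $\square$

The bound is sharp up to a logarithm. This follows from the alternating minimization argument of Csiszár and Tusnády [5], which we recall for completeness; see also [7].

**Proposition 2.** *Under Assumption 1(i)–(ii), with $g>0$, the penalized EM algorithm with a uniform first E-step is a separable proximal method with error at most $G\log(n+1)/k$ after $k$ queries.*

*Proof.* Put $H_{i0}=b_i$ and $x_0=1$, and consider arrays indexed by the pairs $(i,j)$ with $H_{ij}>0$. Let $Q(x)_{ij}=H_{ij}x_j$ and $P(x)_{ij}=g_iQ(x)_{ij}/(Hx+b)_i$. Every array $P\ge0$ with row sums $g$ satisfies

$$D(P,Q(x))=D(P,P(x))+f_0(x).\tag{21}$$

Let $P^{(0)}$ divide each $g_i$ evenly along its row. The algorithm takes $x^{(k+1)}>0$ as the minimizer of $J+D(P^{(k)},Q(\cdot))$, which is one query, and sets $P^{(k+1)}=P(x^{(k+1)})$. By (21), $f(x^{(k)})$ is nonincreasing.

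Let $\bar x$ solve (1), and write $\bar P=P(\bar x)$, $\bar Q=Q(\bar x)$, $P=P^{(k)}$ and $Q=Q(x^{(k+1)})$. Using (21) and expanding,

$$\begin{aligned}
&f(\bar x)-f(x^{(k+1)})+D(\bar P,P)-D(\bar P,P^{(k+1)})\\
&\qquad=\Big[J(\bar x)-J(x^{(k+1)})+\sum_{i,j}\Big(1-\frac{P_{ij}}{Q_{ij}}\Big)(\bar Q_{ij}-Q_{ij})\Big]+D(\bar P,P\bar Q/Q).
\end{aligned}$$

The bracket is nonnegative by the optimality of $x^{(k+1)}$, and so is the last term. Sum over the iterations and use $D(\bar P,P^{(0)})\le G\log(n+1)$. $\square$

## 5. Application to Poisson image restoration

We now pass from $\Omega$ to problem (1), whose optimal value we denote by $f^*$.

**Corollary 1.** *Let Assumption 1 hold.*

*(i) Given $\varepsilon\in(0,1)$, run Algorithm 1 with $\gamma=\varepsilon G/(2n)$. Then $f(x^{(k)})-f^*\le\varepsilon G$ after*

$$k=O\big(\sqrt{L/\varepsilon}\ \log^{3/2}(2n/\varepsilon)\big)$$

*iterations, with an absolute implied constant.*

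*(ii) Suppose that $0<\gamma\le G/n$ and $\gamma H\mathbf 1\le b$, and run Algorithm 1 with the background $b-\gamma H\mathbf 1$. Then $x^{(k)}-\gamma\mathbf 1\ge0$, and $f(x^{(k)}-\gamma\mathbf 1)-f^*$ is bounded by the right-hand side of (8) for every $k$.*

*Proof.* Since $\nabla f_0\le\mathbf 1$ and $J$ is invariant under the addition of constants, $f(x+\gamma\mathbf 1)\le f(x)+n\gamma$ for $x\ge0$. Thus $\min_\Omega f\le f^*+\varepsilon G/2$, and (i) follows from Theorem 1.

In (ii), the objective with the reduced background is $f(\cdot-\gamma\mathbf 1)$. Its minimum on $\Omega$ is $f^*$, so Theorem 1 applies directly. $\square$

Consider, for example, deblurring with $H\mathbf 1=H^T\mathbf 1=\mathbf 1$ and a constant background $b_0>0$. Let $J$ be $\rho$ times the four-neighbour anisotropic total variation. Part (ii) applies with $L=1+4\rho$ and $\gamma=\min\{b_0,G/n\}$. In the original variables the kernel is exactly the shifted entropy of [1], and the error after $k\ge1$ iterations is

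$$O\left(\frac{(1+4\rho)\,G\,\log^3(2n+G/b_0)}{k^2}\right).$$

The point spread function does not appear in this bound, and the background appears only inside the logarithm.

For $\rho\le1/4$, this regularizer satisfies Assumption 1(ii) with $L=2$, as do those of Theorem 2. Within that class, the coarea formula therefore reduces the worst-case number of separable proximal steps from order $1/\varepsilon$ to at most order $1/\sqrt\varepsilon$, up to logarithms.

The numerical constants in Algorithm 1 are conservative, and we make no claim about its practical speed. The isotropic forward-difference total variation used in the experiments of [1] does not satisfy Assumption 1(iii). Proposition 2 applies to it, but whether it admits an accelerated rate that is uniform in the data remains open.

## References

[1] S. Rebegoldi, S. Bonettini and M. Prato 2018, A Bregman inexact linesearch-based forward-backward algorithm for nonsmooth nonconvex optimization, *J. Phys.: Conf. Ser.* **1131**, 012013.

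[2] A. Beck and M. Teboulle 2009, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.* **2**, 183–202.

[3] S. Bonettini, S. Rebegoldi and V. Ruggiero 2018, Inertial variable metric techniques for the inexact forward–backward algorithm, *SIAM J. Sci. Comput.* **40**, A3180–A3210.

[4] R. Zhao 2022, The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones, arXiv:2207.13198.

[5] I. Csiszár and G. Tusnády 1984, Information geometry and alternating minimization procedures, *Statist. Decisions*, Suppl. **1**, 205–237.

[6] H. H. Bauschke, J. Bolte and M. Teboulle 2017, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, *Math. Oper. Res.* **42**, 330–348.

[7] T. Modrzyk, E. Bretin and V. Maxim 2026, Right Bregman proximal gradient with application to Poisson inverse problems, arXiv:2610.06579.

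[8] F. Hanzely, P. Richtárik and L. Xiao 2021, Accelerated Bregman proximal gradient methods for relatively smooth convex optimization, *Comput. Optim. Appl.* **79**, 405–440.

[9] D. Scieur 2026, ABrA-GD: adaptive Bregman accelerated gradient descent for relatively smooth and (strongly-)convex optimization, arXiv:2609.38741.

[10] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont and J. Bolte 2022, Optimal complexity and certification of Bregman first-order methods, *Math. Program.* **194**, 41–83.

[11] J. M. Aguirre and D. M. Ostrovskii 2026, Entropy-smooth convex optimization cannot be accelerated, arXiv:2607.27476.

[12] Z. Allen-Zhu and L. Orecchia 2019, Nearly linear-time packing and covering LP solvers, *Math. Program.* **175**, 307–353.

[13] J. Diakonikolas and G. Kornowski 2026, Nearly-tight oracle complexity of packing and covering linear programs, arXiv:2611.30805.

[14] A. Chambolle and J. Darbon 2009, On total variation minimization and surface evolution using parametric maximum flows, *Int. J. Comput. Vis.* **84**, 288–307.

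[15] F. Bach 2013, Learning with submodular functions: a convex optimization perspective, *Found. Trends Mach. Learn.* **6**, 145–373.

[16] J. Diakonikolas and L. Orecchia 2018, Accelerated extra-gradient descent: a novel accelerated first-order method, *Proc. 9th Innovations in Theoretical Computer Science Conference*.

[17] A. Cutkosky 2019, Anytime online-to-batch, optimism and acceleration, *Proc. 36th International Conference on Machine Learning*.

[18] A. S. Nemirovsky and D. B. Yudin 1983, *Problem Complexity and Method Efficiency in Optimization* (Wiley).

[19] B. Woodworth and N. Srebro 2016, Tight complexity bounds for optimizing composite objectives, *Adv. Neural Inf. Process. Syst.* **29**.
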